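# Worst-case error of semiparametric density estimation under a two-sample density ratio model

Claude

*Autonomous unpublished manuscript*

Under a two-sample density ratio model with $d$ basis functions, Cheng and Chu showed that a kernel estimate of the control density is asymptotically improved by pooling the $n_0$ controls with the $n_1$ cases. We ask whether pooling can do harm when the model is correct. The answer changes between $d=2$ and $d=3$. For $d\le 2$, the semiparametric estimate of the distribution function satisfies a Dvoretzky–Kiefer–Wolfowitz inequality with absolute constants, whatever the populations, the basis and the sample sizes. The $L_1$ risk of the pooled density estimate then exceeds that of the ordinary one by at most $Cn_0^{-1/2}$. For $3\le d\le n=n_0+n_1$ and $n_1\ge n_0$, the worst-case error of the distribution function estimate, over all populations and bases, is of exact order $\min[1,\{d\log(en/d)/n_0\}^{1/2}]$. We also give one fixed, correctly specified model with $d=3$ and a non-integrable basis in which both pooled estimates are inconsistent when $n_1$ grows fast enough. The same dividing line applies to maximum likelihood in exponential families.

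*Keywords:* case–control data; density estimation; Dvoretzky–Kiefer–Wolfowitz inequality; exponential family; inconsistency; logistic regression; semiparametric maximum likelihood estimation

## 1. Introduction

The empirical distribution function comes with a guarantee that requires no knowledge of the population. If $\hat G$ is computed from a random sample $X_1,\ldots,X_{n_0}$ with distribution function $G$, then

$$\Pr(n_0^{1/2}\|\hat G-G\|_\infty>x)\le 2e^{-2x^2}$$

for every $G$ and $n_0$ (Dvoretzky *et al.* 1956; Massart 1990). Similarly, if $G$ has density $g$, the kernel estimate

$$\hat g(t)=n_0^{-1}\sum_{j=1}^{n_0}K_b(t-X_j)$$

is consistent in $L_1$ for every $g$ when $b\to0$ and $n_0b\to\infty$ (Devroye 1983). Here $K$ is a probability density on $[-1,1]$ and $K_b(\cdot)=b^{-1}K(\cdot/b)$.

Call the $X_j$ controls. Suppose that we also have an independent sample of cases $Z_1,\ldots,Z_{n_1}$, with distribution function $H$ and density

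$$h(t)=g(t)\exp\{\alpha+r(t)\beta\},\tag{1.1}$$

where $r$ is a known row vector of $d$ functions. This is the retrospective form of logistic regression (Prentice and Pyke 1979). Under (1.1), $G$ has a semiparametric maximum likelihood estimate $\tilde G$ based on both samples (Qin and Zhang 1997; Qin 1998).

Cheng and Chu (2004) smoothed $\tilde G$ to obtain a density estimate $\tilde g$. They found that, to first order, $\tilde g$ has the same bias as $\hat g$ and a smaller variance, and that nothing is lost by estimating $(\alpha,\beta)$. The gain increases with the proportion of cases.

These conclusions are limits for fixed populations and comparable sample sizes. We ask whether the distribution-free guarantees of $\hat G$ and $\hat g$ survive pooling. Model (1.1) is assumed to be true throughout, so any harm comes from cases that follow the model exactly.

Section 2 gives the definitions. Section 3 shows that the guarantees survive, without any further assumption, when $d\le2$. This covers the bases $r(t)=t$ and $r(t)=(t,t^2)$ of Cheng and Chu's two data examples. Section 4 shows that they fail for every $d\ge3$, and determines the exact order of the worst-case error of $\tilde G$ over all bases and populations. Section 5 treats exponential families, and Section 6 contains final remarks. Proofs are given in the Appendix.

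We end this section with earlier work. Large-sample theory under (1.1) and its multisample version includes Zhang (2000), Fokianos (2004) and Chen and Liu (2013). Zhang and Chen (2023) proved that, for fixed regular populations, a much larger second sample gives parametric efficiency for the smaller one. Our results show that this is the regime in which pooling can fail most severely.

Finite-sample analyses of logistic regression, such as Ostrovskii and Bach (2021) and Chardon *et al.* (2024), impose conditions on the covariates. The closest work without such conditions is that of Chardon *et al.* (2026). They show that the worst-case log-likelihood ratio in logistic regression with $D\ge3$ parameters has order $D\log(en/D)$. Our upper bound in Section 4 follows from a likelihood ratio bound of this kind, and we claim no novelty for that step. The other results need different arguments. A large likelihood ratio does not imply a large error in $\tilde G$, and for $d=2$ the likelihood ratio is not uniformly bounded in probability although the standardized error is.

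Minimum distance estimates are known to have distribution-free $L_1$ bounds in exponential families (Yatracos 1985; Devroye and Lugosi 2001). We know of no earlier distribution-free root-$n_0$ bound for $\tilde G$, or for maximum likelihood over all two-parameter exponential families.

## 2. Definitions and motivation

Write $T_1,\ldots,T_n$ for the combined sample, where $n=n_0+n_1$ and $n_0,n_1\ge1$. Let $Y_i=1$ if $T_i$ is a *control* and $Y_i=0$ otherwise. Define

$$q(t)=\frac{n_0}{n_0+n_1\exp\{\alpha+r(t)\beta\}},\qquad q_i=q(T_i).$$

The optimal weights of Cheng and Chu are $q_i/n_0$. If $(\alpha,\beta)$ were known, they would give

$$G^\circ(t)=n_0^{-1}\sum_{i=1}^n q_iI(T_i\le t),\qquad g^\circ(t)=n_0^{-1}\sum_{i=1}^n q_iK_b(t-T_i).$$

The estimates $\tilde G$ and $\tilde g$ are obtained on replacing the $q_i$ by the fitted values $\tilde q_i$ of the logistic regression of $Y_i$ on $\{1,r(T_i)\}$. These satisfy the score equation

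$$\sum_{i=1}^n(Y_i-\tilde q_i)\{1,r(T_i)\}=0.\tag{2.1}$$

If the likelihood has no finite maximizer, $\tilde q_i$ denotes the limit of the fitted values along a maximizing sequence. This limit exists, is unique and satisfies (2.1); see the Appendix.

The estimate $\tilde H$ has weights $(1-\tilde q_i)/n_1$. Writing $\hat H$ for the empirical distribution function of the cases, we have

$$n_0(\tilde G-\hat G)=-n_1(\tilde H-\hat H).\tag{2.2}$$

We use the same letter for a distribution function and its measure.

The cost of estimating $(\alpha,\beta)$ is measured by

$$\Delta=n_0^{-1}\sum_{i=1}^n|\tilde q_i-q_i|,$$

since

$$\|\tilde G-G^\circ\|_\infty\le\Delta,\qquad \int|\tilde g-g^\circ|\le\Delta\quad\text{for all $K$ and $b$}.\tag{2.3}$$

To see how $\Delta$ might be large, consider one control with an extreme value of $r$. By (2.1), the fit must reproduce its contribution to $\sum_j r(X_j)$. Its own fitted weight, however, is tied by the model to the weights of many cases. The fit may therefore satisfy (2.1) by moving weight within the main body of the data. The question is whether this can happen with appreciable probability.

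Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

## 3. Distribution-free bounds for one or two basis functions

**Theorem 3.1.** *Suppose that model* (1.1) *holds with $d\le2$ and any measurable $r$. Then, for all $n_0$ and $n_1$,*

$$\Pr(n_0^{1/2}\Delta>x)\le Ce^{-cx^2},\qquad 0<x\le n_0^{1/2},\tag{3.1}$$

$$\Pr(n_0^{1/2}\|\tilde G-G\|_\infty>x)\le Ce^{-cx^2},\qquad x>0.\tag{3.2}$$

*Moreover, for every kernel $K$ and bandwidth $b$,*

$$\mathrm E\int|\tilde g-g|\le \min\Big\{\mathrm E\int|g^\circ-g|,\ \mathrm E\int|\hat g-g|\Big\}+Cn_0^{-1/2}.\tag{3.3}$$

**Remark 3.1.** The theorem requires no moments of $r$, no bound on $\beta$ or on the information matrix, and no relation between $n_0$ and $n_1$. The proofs of (3.1) and (3.2) do not use the existence of densities.

Inequality (3.3) is a finite-sample $L_1$ form of Remarks 3.1 and 3.2 of Cheng and Chu (2004). Up to a parametric term, $\tilde g$ is as good as the estimate with known weights and is never worse than $\hat g$. In particular, for $d\le2$, $\tilde g$ is consistent in $L_1$ for every $g$ when $b\to0$ and $n_0b\to\infty$, however $n_1$ behaves.

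**Remark 3.2.** Theorem 3.1 cannot be proved by bounding the likelihood ratio statistic. Take $r(t)=(t,t^2)$ and $H=G$. Let $G$ have mass $1-1/n_0$ at zero and mass $1/(n_0J)$ at each point $(4n_0)^j$, $1\le j\le J$. With probability at least $e^{-1}$, exactly one control is non-zero; call it $s$.

The function $t(2s-t)/s^2$ equals one at $s$ and is at most $1/(2n_0)$ at every other atom. Hence (2.1) gives $n_0\tilde G\{s\}\ge1/2$, whereas $n_0G^\circ\{s\}\to1/J$ as $n_1\to\infty$. By (A.3) below, the log-likelihood ratio is eventually at least $\frac12\log J-C$, and $J$ is arbitrary.

The proof of Theorem 3.1 rests instead on Lemma A.2, a maximal inequality along a line in the parameter space that need not pass through the true value. When $d\le2$, fixing the logit at one point that gains weight and at one that loses weight leaves at most a line.

## 4. Worst-case error for three or more basis functions

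For $d\le n$, put

$$\rho=\min\Big[1,\Big\{\frac{d\log(en/d)}{n_0}\Big\}^{1/2}\Big].$$

**Theorem 4.1.** *Let $3\le d\le n$ and $n_1\ge n_0$. Then*

$$c\rho\le\sup\mathrm E\|\tilde G-G\|_\infty\le C\rho,\qquad c\rho\le\sup\mathrm E\Delta\le C\rho,$$

*where the suprema are over all measurable $r:\mathbb R\to\mathbb R^d$ and all densities satisfying* (1.1). *The lower bounds hold with an infinitely differentiable $r$ depending only on $d$, and an infinitely differentiable $g$ depending on $(d,n_0,n_1)$. For the same choice,*

$$\mathrm E\inf_{b\le1/2}\int|\tilde g-g|\ge c\rho.$$

**Remark 4.1.** For fixed $d\ge3$ and $n_1\ge n_0$, the worst-case error has order $\min\{1,(\log n/n_0)^{1/2}\}$, which *increases* with the number of cases. Inequality (3.2) fails even for $n_1=n_0$. In particular, the goodness-of-fit statistic $n_0^{1/2}\|\tilde G-\hat G\|_\infty$ of Qin and Zhang (1997) is bounded in probability, uniformly over all bases, null distributions and sample sizes, if and only if $d\le2$.

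**Remark 4.2.** For $n_1<n_0$, apply Theorem 4.1 to $\tilde H$ and use (2.2), together with the two-site example in the proof. For $3\le d\le n$, the worst-case value of $\mathrm E\|\tilde G-G\|_\infty$ then has exact order

$$n_0^{-1/2}+n_0^{-1}\min\big[n_1,\{n_1d\log(en/d)\}^{1/2}\big].$$

The populations in Theorem 4.1 change with the sample sizes. The next theorem shows failure at a fixed population.

**Theorem 4.2.** *Let $0<\kappa\le1/4$. There exist an infinitely differentiable $r:\mathbb R\to\mathbb R^3$, an infinitely differentiable density $g$ and a function $N(\cdot)$ with the following property. If $h=g$, $n_0\to\infty$ and $n_1\ge N(n_0)$, then*

$$\|\tilde G-G\|_\infty\ge1-2\kappa-o_p(1),\qquad \inf_{b\le1/2}\int|\tilde g-g|\ge2-4\kappa-o_p(1).$$

**Remark 4.3.** Here (1.1) holds with $\beta=0$, so the cases are simply further observations from $g$. Either sample alone gives a consistent estimate, yet for small $\kappa$ the pooled estimates have almost the largest possible error. In the example, $r(X_1)$ has no finite mean and $N$ grows extremely fast. There is no conflict with Cheng and Chu (2004), who assume that $n_0/n$ has a positive limit.

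## 5. An application to exponential families

With infinitely many cases, $h$ is known and (1.1) becomes an exponential family for $g$ with a known carrier; compare Efron and Tibshirani (1996). Let $Q_\theta(\mathrm dt)\propto\exp\{r(t)\theta\}\nu(\mathrm dt)$, where $\theta$ ranges over the natural parameter space in $\mathbb R^d$. Let $\hat\theta$ be a maximum likelihood estimate based on $n_0$ independent observations from $Q_{\theta_0}$. We write $\|\cdot\|_1$ for the $L_1$ distance between densities.

**Theorem 5.1.** (i) *If $d\le2$, then for all $\nu$, $r$, $\theta_0$, $n_0$ and $x>0$,*

$$\Pr(\hat\theta\text{ exists and }n_0^{1/2}\|Q_{\hat\theta}-Q_{\theta_0}\|_1>x)\le Ce^{-cx^2}.$$

(ii) *For each $0<\kappa\le1/4$, there are a family with $d=3$ and a point $\theta_0$ of its natural parameter space such that, as $n_0\to\infty$, $\hat\theta$ exists with probability tending to one and*

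$$\|Q_{\hat\theta}-Q_{\theta_0}\|_1\ge2-4\kappa-o_p(1).$$

**Remark 5.1.** Examples of inconsistent maximum likelihood estimates go back to Neyman and Scott (1948) and Bahadur (1958). In (ii), the model is a fixed full exponential family, the log-likelihood is concave, and $\theta_0$ is a boundary point of the parameter space. By (i), three is the smallest dimension in which $L_1$ inconsistency can occur in such a family.

## 6. Final remarks

With one or two basis functions, correctly modelled cases can always be added at a cost of at most order $n_0^{-1/2}$. With three or more, some condition on the basis, the populations or the sample sizes is needed. The failure is a property of the likelihood fit, since $\hat G$ retains its guarantee.

We have not tried to obtain useful numerical constants. The bases in Section 4 were constructed for the purpose, and we do not know whether (3.2) holds for the polynomial basis $(t,\ldots,t^d)$, $d\ge3$, with constants depending on $d$.

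## Appendix

**Preliminaries.** Let $\Lambda(s)=1/(1+e^{-s})$. Given the $T_i$ and $u\in\mathbb R^n$, put $q_i(u)=\Lambda(\operatorname{logit}q_i+u_i)$. Let $P_u$ be the law of independent Bernoulli variables with these means, and write $P=P_0$. The likelihood ratio is

$$L_u(y)=P_u(y)/P(y)=\prod_iL_{u,i}(y_i)=\exp\{u^{\mathrm T}y-\psi(u)\},$$

where $\psi(u)=\sum_i\log(1-q_i+q_ie^{u_i})$.

Let $\mathcal U$ be the space of vectors with coordinates $u_i=a+r(T_i)\theta$. It has dimension at most $d+1$. The logistic fit maximizes $\ell(u)=\log L_u(Y)$, which is bounded above, over $\mathcal U$.

The quantity $\ell\{(u+v)/2\}-\{\ell(u)+\ell(v)\}/2$ is minus the logarithm of the Hellinger affinity of $P_u$ and $P_v$. Hence the fitted values converge, to the same limit $\tilde q$, along every maximizing sequence. The Hessian of $\ell$ is bounded, so its gradient on $\mathcal U$ tends to zero along such a sequence. This gives (2.1).

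For $s>0$, the function $\ell(u)-s\sum_{i,j}(u_i-u_j)^2$ has a maximizer in $\mathcal U$, because both labels occur. Differentiating along the constants and along $u$ shows that the maximizer satisfies

$$\sum_i\{Y_i-q_i(u)\}=0,\qquad\sum_i\{Y_i-q_i(u)\}u_i\ge0.\tag{A.1}$$

On letting $s\to0$ we find that

$$\tilde q\text{ is a limit of vectors }q(u)\text{ with }u\in\mathcal U\text{ satisfying (A.1)}.\tag{A.2}$$

Let $\mathrm{KL}$ denote the sum of the Bernoulli Kullback–Leibler divergences. Since $\ell(u)=\sum_i\{Y_i-q_i(u)\}u_i+\mathrm{KL}\{q(u),q\}$, it follows that

$$\mathrm{KL}(\tilde q,q)\le\sup_{u\in\mathcal U}\ell(u).\tag{A.3}$$

We shall also use the prospective law $\Pr^*$. Under it the pairs $(T_i,Y_i)$ are independent, $\Pr^*(Y_i=1)=n_0/n$, and $T_i$ has law $G$ or $H$ according as $Y_i=1$ or $0$. Given the $T_i$, the vector $Y$ then has law $P$. By Stirling's formula, $\Pr^*(\sum Y_i=n_0)\ge cn_0^{-1/2}$. Thus every permutation-invariant event $\mathcal A$ satisfies

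$$\Pr(\mathcal A)\le Cn_0^{1/2}\,{\Pr}^*\Big(\mathcal A,\ \sum_iY_i=n_0\Big).\tag{A.4}$$

A *wedge* is a set $\{t:f_1(r(t))\ge0,\ f_2(r(t))\ge0\}$ with $f_1$ and $f_2$ affine. The whole line is a wedge.

**Lemma A.1.** *Let $S=n_0\|G^\circ-G\|_\infty$ or, when $d\le2$, let $S=\sup_W|\sum_i(Y_i-q_i)I(T_i\in W)|$, where $W$ ranges over wedges. Then $\mathrm ES\le Cn_0^{1/2}$, and $\Pr(S>xn_0^{1/2})\le Ce^{-cx^2}$ for $0<x\le n_0^{1/2}$.*

**Proof.** We have $n_1q\,\mathrm dH=n_0(1-q)\,\mathrm dG$. In both cases, therefore, $S$ is the supremum of the absolute value of a centred sum of independent terms $a_iI(T_i\in W)$. Here $|a_i|\le1$, $\sum\mathrm Ea_i^2\le n_0$, and $W$ ranges over a class of absolutely bounded Vapnik–Chervonenkis dimension.

Let $S'$ be the corresponding supremum with Rademacher signs. Given the data, $S'$ has mean at most $C\|a\|_2$ by the entropy integral bound (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4). Symmetrization and the bounded differences inequality give, for $s>0$ with $3s^2\le1$,

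$$\mathrm Ee^{sS}\le\mathrm Ee^{2sS'}\le C\,\mathrm E\exp(3s^2\|a\|_2^2)\le C\exp(6s^2n_0).$$

Taking $s=x/(12n_0^{1/2})$ gives the tail bound. The choice $x=1$ gives the bound on the mean. □

For $0<\delta\le1/2$, define

$$\bar L_u(y)=\prod_i\{(1-\delta)L_{u,i}(y_i)+\delta\},\qquad \chi_u=\sum_yP(y)L_u(y)^2.$$

Mixing a likelihood ratio with a constant is a familiar device; see Birgé and Massart (1993). The law $\bar L_uP$ is that of independent Bernoulli variables with means $\bar q_i(u)=(1-\delta)q_i(u)+\delta q_i$. Put $V(u)=\sum_i\bar q_i(u)\{1-\bar q_i(u)\}$. By Fourier inversion,

$$\sum_{y:\sum y_i=n_0}\bar L_u(y)P(y)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(u)(1-\cos t)}\,\mathrm dt\le V(u)^{-1/2}.\tag{A.5}$$

**Lemma A.2.** *Let $\mathcal L$ be any line in $\mathbb R^n$, let $\gamma>0$ and let $z$ be real. Let $F$ be the set of $y\in\{0,1\}^n$ with $\sum y_i=n_0$ for which some $u\in\mathcal L$ satisfies $V(u)\ge\gamma$ and $\bar L_u(y)\ge e^z\chi_u$. Then*

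$$P(F)\le128\gamma^{-1/2}e^{-z}.$$

**Proof.** For $v\in\{0,1\}^n$, let $L^*(v)=\sup_{u\in\mathcal L}L_u(v)$. Fix $u\in\mathcal L$, and let $w$ be the direction of $\mathcal L$.

Consider those $v$ for which $L_{u+sw}(v)>8L_u(v)$ for some $s>0$, and take one with the smallest value of $w^{\mathrm T}v$. Its $s$ works for all the others, because $L_{u+sw}(v)/L_u(v)$ increases with $w^{\mathrm T}v$. By Markov's inequality, these $v$ have $P_u$-probability at most $1/8$. The same argument applies to $s<0$, so $P_u(L^*>8L_u)\le1/4$.

Also $P_u(L_u>4\chi_u)\le1/4$, since $L_u$ has mean $\chi_u$ under $P_u$. The set

$$\mathcal N(u)=\{v:L^*(v)/8\le L_u(v)\le4\chi_u\}$$

therefore has $P_u$-probability at least $1/2$.

For each $y\in F$, choose a point $u(y)$ as in the statement. Put $F_v=\{y\in F:v\in\mathcal N(u(y))\}$. Then

$$P(F)\le2\sum_{y\in F}P(y)\sum_{v\in\mathcal N(u(y))}L_{u(y)}(v)P(v)\le2\sum_vP(v)L^*(v)P(F_v).\tag{A.6}$$

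Fix $v$ with $F_v$ non-empty. Let $u^-$ and $u^+$ be the extreme points on $\mathcal L$ of the finite set $\{u(y):y\in F_v\}$.

The number $\bar L_u(y)$ is the mean of $L_u(y')$, where $y'$ is obtained by redrawing each coordinate of $y$ from $P$ with probability $\delta$. Since $L_u(y')/L_u(v)=\exp\{u^{\mathrm T}(y'-v)\}$, the ratio $\bar L_u(y)/L_u(v)$ is convex in $u$.

For $y\in F_v$, this ratio is at least $e^z/4$ at $u(y)$, and hence also at $u^-$ or $u^+$. As $v$ belongs to both $\mathcal N(u^-)$ and $\mathcal N(u^+)$,

$$\max\{\bar L_{u^-}(y),\bar L_{u^+}(y)\}\ge e^zL^*(v)/32,\qquad y\in F_v.$$

By (A.5), $P(F_v)\le64\gamma^{-1/2}e^{-z}/L^*(v)$. Substitution in (A.6) completes the proof. □

**Lemma A.3.** *Let $d\le2$ and $0<x\le n_0^{1/2}$. With probability at least $1-Ce^{-cx^2}$, every $u\in\mathcal U$ satisfying* (A.1) *has $\sum_i|q_i(u)-q_i|\le xn_0^{1/2}$.*

**Proof.** Put

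$$\eta=n_0^{-1/2},\qquad\epsilon=x\eta,\qquad m=n_0\epsilon,\qquad\delta=\epsilon^3.$$

After rescaling $x$ and adjusting the constants, it suffices to prove the assertion with $20m$ in place of $xn_0^{1/2}$. We may also assume that $x\ge x_0$ and $\epsilon\le\epsilon_0\le1/2$, where $x_0$ is a large and $\epsilon_0$ a small absolute constant.

By Lemma A.1 we may work on the event that

$$\Big|\sum_l(Y_l-q_l)I(T_l\in W)\Big|\le m\quad\text{for every wedge }W.\tag{A.7}$$

In particular, $|n_0-\sum q_l|\le m$ and $\sum q_l\le2n_0$.

Suppose that $u$ satisfies (A.1) and that the numbers $D_l=|q_l(u)-q_l|$ sum to more than $20m$. For a set $A$ of indices, write $D(A)=\sum_{l\in A}D_l$. Since $|(\log\Lambda')'|\le1$,

$$D_l\le|u_l|e^{|u_l|}s(1-s)\quad\text{for every $s$ between $q_l$ and $q_l(u)$}.\tag{A.8}$$

*Step 1: choice of a scale.* By (A.1) and (A.7), the sums of $D_l$ over $\{u_l>0\}$ and over $\{u_l<0\}$ differ by at most $m$. Each therefore exceeds $9m$. By (A.8), the indices with $|u_l|\le\epsilon$ contribute at most $4m$.

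Let $\tau>\epsilon$ be the smallest number for which both sets

$$A=\{l:\epsilon<u_l\le\tau\},\qquad B=\{l:-\tau\le u_l<-\epsilon\}$$

satisfy $D(A)\ge m$ and $D(B)\ge m$. By minimality, for one of the two signs the indices with $\epsilon<|u_l|<\tau$ contribute less than $m$. Hence $O=\{l:|u_l|\ge\tau\}$ has $D(O)\ge4m$.

Put $a_l=-\operatorname{sign}(u_l)\operatorname{logit}q_l$. Then $\Lambda(a_l)$ is the $P$-probability of the label that $u_l$ makes less likely, and

$$D_l=\Lambda(a_l)-\Lambda(a_l-|u_l|).$$

Define

$$E=\{l\in O:\ |u_l|\ge256\log(1/\epsilon),\ a_l\le|u_l|/32\}.$$

Set $\lambda=1/4$ if $D(E)\ge3m$, and $\lambda=2^{-10}$ otherwise.

*Step 2: rounding.* Take any $i\in A$ and $j\in B$. Since $u_i-u_j>2x\eta$ and $x\ge x_0$, there is $\lambda'\in[\lambda/2,3\lambda/4]$ with $\lambda'(u_i-u_j)\in\eta\mathbb Z$. Choose $s\in[0,\eta)$ so that the vector $u'\in\mathcal U$ with coordinates $u'_l=\lambda'u_l+s$ has $u'_i,u'_j\in\eta\mathbb Z$. Then

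$$\lambda/4\le u'_l/u_l\le\lambda\qquad\text{whenever }|u_l|\ge4\eta/\lambda.\tag{A.9}$$

This covers every $l$ with $|u_l|>\epsilon$.

We have $\log\chi_{u'}=\psi(2u')-2\psi(u')$. By convexity, $\psi(2u')-\psi(u')\le\sum_lq_l(2u')u'_l$. Also $\sum_l\{Y_l-q_l(u)\}u'_l\ge0$ by (A.1). Consequently

$$\log\frac{\bar L_{u'}(Y)}{\chi_{u'}}\ge\sum_l\{q_l(u)-q_l(2u')\}u'_l+\sum_l\log\Big\{1-\delta+\frac{\delta}{L_{u',l}(Y_l)}\Big\}.\tag{A.10}$$

In the first sum, the terms covered by (A.9) are non-negative, and each remaining term is at least $-Cq_l\eta^2$. In the second sum, a term with $Y_l=1$ is at least $-2\delta$. A term with $Y_l=0$ is at least $\log(1-\delta q_l)\ge-2\delta q_l$. The negative terms on the right of (A.10) thus total at least $-C-6\epsilon x^2$.

*Step 3: the positive terms.* Put $\omega=\epsilon^{1/2}\max(\tau^{1/2},\tau)$, and note that $\omega\le\tau$. We show that the positive terms on the right of (A.10) total at least $cm\omega$.

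Suppose first that $D(E)\ge3m$, so that $\sum_{l\in E}\Lambda(a_l)\ge3m$. Since $\operatorname{logit}q$ is affine in $r$, the set $E$ is cut out by two disjoint wedges, one for each sign of $u_l$. By (A.7), at least $m$ indices in $E$ carry the label that $u_l$ makes less likely. For each of them, (A.9) with $\lambda=1/4$ gives

$$L_{u',l}(Y_l)=\frac{\Lambda(a_l-|u'_l|)}{\Lambda(a_l)}\le(1+e^{a_l})e^{-|u_l|/16}\le2e^{-|u_l|/32}.$$

The corresponding term in the second sum is at least

$$|u_l|/32-\log(2/\epsilon^3)\ge|u_l|/64\ge\omega/64.$$

This proves the assertion in the first case.

Otherwise $D(O\setminus E)\ge m$ and $\lambda=2^{-10}$. Put $\vartheta_l=\Lambda(a_l-2\lambda|u_l|)/\Lambda(a_l)$. Use the identity

$$\Lambda(s)-\Lambda(t)=\Lambda(s)\{1-\Lambda(t)\}(1-e^{t-s})$$

and the concavity of $1-e^{-s}$. For $l\in O$, they show that the term in the first sum is at least

$$\tfrac14\lambda|u_l|\{\Lambda(a_l-2\lambda|u_l|)-\Lambda(a_l-|u_l|)\}\ge\tfrac18\lambda|u_l|\vartheta_lD_l.$$

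Always $\vartheta_l\ge e^{-2\lambda|u_l|}$. If $a_l>|u_l|/32$ or $|u_l|\le1$, then $\vartheta_l\ge1/2$, so $|u_l|\vartheta_l\ge\omega/2$. Every other $l\in O\setminus E$ has $1<|u_l|<256\log(1/\epsilon)$. For such $l$ we have $\vartheta_l\ge\epsilon^{1/2}$, and hence $|u_l|\vartheta_l\ge\omega$. Summing over $O\setminus E$ proves the assertion in the second case.

*Step 4: averaging over lines.* Let $k\ge1$ satisfy $2^{k-1}\epsilon<\tau\le2^k\epsilon$. Put

$$\tau_k=2^k\epsilon,\qquad\gamma_k=n_02^{-k}e^{-\tau_k},\qquad z_k=c_1x^2(2^{k/2}+\tau_k).$$

We have $m\omega\ge x^2(2^{k/2}+\tau_k)/4$. For suitable absolute $c_1$, $\epsilon_0$ and $x_0$, Steps 2 and 3 therefore give $\bar L_{u'}(Y)\ge e^{z_k}\chi_{u'}$. By (A.8) and (A.9),

$$\sum_{l\in A}q_l\ge\gamma_k,\qquad\sum_{l\in B}q_l\ge\gamma_k,\qquad V(u')\ge\gamma_k.$$

Now condition on the $T_l$, with $\sum q_l\le2n_0$. For each pair $(i,j)$ with $r(T_i)\ne r(T_j)$, consider the sets

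$$\{w\in\mathcal U:w_i=s,\ w_j=t\},\qquad s,t\in\eta\mathbb Z\cap[-\tau_k,\tau_k].$$

There are at most $(3\cdot2^kx)^2$ such sets. Each is contained in a line, because $\dim\mathcal U\le3$. Let $F_{ijk}$ be the union of the sets $F$ of Lemma A.2 for these lines, with $\gamma=\gamma_k$ and $z=z_k$.

We have shown that, for some $k$, $Y\in F_{ijk}$ for every $(i,j)\in A\times B$. For that $k$,

$$\sum_{i,j}q_iq_jI(Y\in F_{ijk})\ge\gamma_k^2.$$

By Markov's inequality, Lemma A.2 and (A.4), the probability that (A.7) holds and such a $u$ exists is at most

$$Cn_0^{1/2}\sum_{k\ge1}\frac{n_0^2}{\gamma_k^2}\,4^kx^2\gamma_k^{-1/2}e^{-z_k}=Cx^2\sum_{k\ge1}2^{9k/2}e^{5\tau_k/2-z_k}.$$

This is at most $Ce^{-cx^2}$ when $x_0$ is large enough. □

**Proof of Theorem 3.1.** Inequality (3.1) follows from Lemma A.3 and (A.2). Inequality (3.2) then follows from (2.3), Lemma A.1 and the bound $\|\tilde G-G\|_\infty\le1$.

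Since $\Delta\le2+\|G^\circ-G\|_\infty$, inequality (3.1) and Lemma A.1 also give $\mathrm E\Delta\le Cn_0^{-1/2}$. By (2.3), it remains to compare $g^\circ$ with $\hat g$.

Couple the data with a prospective sample by replacing $|N^*-n_0|$ observations, where $N^*$ is binomial with parameters $n$ and $n_0/n$. From the prospective sample form $\hat g_*=n_0^{-1}\sum Y_iK_b(\cdot-T_i)$ and $g_*^\circ=n_0^{-1}\sum q_iK_b(\cdot-T_i)$. Then

$$\int|\hat g_*-\hat g|+\int|g_*^\circ-g^\circ|\le3|N^*-n_0|/n_0.$$

Moreover, $g_*^\circ$ is the conditional mean of $\hat g_*$ given the $T_i$. Jensen's inequality and $\mathrm E|N^*-n_0|\le n_0^{1/2}$ yield

$$\mathrm E\int|g^\circ-g|\le\mathrm E\int|\hat g-g|+3n_0^{-1/2}.$$

This proves (3.3). □

**Proof of Theorem 4.1.** *Upper bounds.* We bound the sum $\sum_y\sup_uP_u(y)$ of Shtarkov (1987). Let $\xi_i$ be independent standard logistic variables. The vector with coordinates $I(\xi_i<\operatorname{logit}q_i+u_i)$ has law $P_u$.

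As $u$ ranges over $\mathcal U$, this vector takes at most $(en/d')^{d'}$ values, where $d'=\dim\mathcal U$. This is the usual count of the sign patterns of $n$ affine functions on $\mathbb R^{d'}$. Hence

$$\sum_yP(y)\sup_{u\in\mathcal U}L_u(y)=\sum_y\sup_{u\in\mathcal U}P_u(y)\le(en/d')^{d'}.$$

By Markov's inequality, (A.3), (A.4) and $\log n_0\le d\log(en/d)$, we obtain $\mathrm E\,\mathrm{KL}(\tilde q,q)\le Cd\log(en/d)$.

Since $\sum(\tilde q_i^{1/2}-q_i^{1/2})^2\le\mathrm{KL}(\tilde q,q)$, the Cauchy–Schwarz inequality gives

$$(n_0\Delta)^2\le2\Big(n_0+\sum_iq_i\Big)\mathrm{KL}(\tilde q,q).$$

Now $\mathrm E\sum q_i=n_0$, so $\mathrm E\Delta\le C\rho$. The bound for $\tilde G$ follows from Lemma A.1.

*Lower bounds.* A *site* is a unit interval, and distinct sites are at distance at least one. We take $r$ constant on each site and smooth in between. On each site $g$ is a multiple of a fixed smooth bump, and it vanishes elsewhere. Placing the countably many constructions side by side gives a single $r$ for each $d$.

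If $|\tilde G(A)-G(A)|>\epsilon$ for some site $A$, then $\|\tilde G-G\|_\infty>\epsilon/2$, and $\int|\tilde g-g|>\epsilon$ for all $b\le1/2$.

First take $h=g$, with two sites of mass $1/2$ on which $r$ has different values. For either site, (2.1) gives

$$\tilde G(A)=\hat G(A),\qquad\tilde G(A)-G^\circ(A)=(n_1/n)\{\hat G(A)-\hat H(A)\}.$$

This proves all the lower bounds with $n_0^{-1/2}$ in place of $\rho$. We may therefore assume that $n_0\rho^2$, and hence $n_1$, exceeds any given absolute constant. In that range, the bound for $\Delta$ follows from that for $\tilde G$ by Lemma A.1.

Let $M_0$ be a large and $c_0$ a small absolute constant. Define

$$k=\min\{\lfloor(d-1)/2\rfloor,\ n_0,\ \lfloor n_1/M_0\rfloor\},\qquad M=(n_1/k)^{1/2},\qquad J=\lceil kM\rceil,$$

$$p=\frac{k}{100n_0},\qquad\mu=\frac{n_0p}{1+p},\qquad\epsilon=c_0\min\Big\{1,\Big(\frac{k\log M}{n_0}\Big)^{1/2}\Big\},\qquad\sigma=\frac{16n_0\epsilon}{\mu}.$$

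Then $M^2\ge M_0$ and $k/101\le\mu\le k/100$. Considering the three possible values of $k$ shows that $\epsilon\ge c\rho$.

Let $\phi(j)=(1,j,\ldots,j^{2k})$, and let $\mathbf e=(0,\ldots,0,1)$ have the same length. Any remaining coordinates of $r$ are zero on the sites. For a small $\eta>0$, use the following sites, where $1\le j\le J$.

| Site | Value of $r$ | $G$-mass, up to a factor | $H$-mass, up to a factor |
|---|---|---|---|
| $A_0$ | $0$ | $1$ | $1$ |
| $A_1$ | $-\eta\mathbf e$ | $1$ | $1$ |
| $R_j$ | $\phi(j)-\eta\sigma\mathbf e$ | $p/J$ | $p^{1/2}/J$ |
| $W_j$ | $2\phi(j)$ | $p/J$ | $1/J$ |

Model (1.1) holds with $\beta=(\frac12\log(1/p),0,\ldots,0)^{\mathrm T}$. The expected number of controls outside $A_0\cup A_1$ is $\mu$.

Call $j$ *occupied* if $R_j\cup W_j$ contains a control. Call it *regular* if this set contains exactly one control, $W_j$ contains at least $M/16$ cases, and $R_j$ contains at most $M^{5/4}p^{1/2}$ cases. Consider the following events:

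(a) at least $\mu/4$ controls lie in $\bigcup_jR_j$;

(b) at most $k$ controls lie outside $A_0\cup A_1$;

(c) at most $\mu/64$ controls lie in sets $R_j\cup W_j$ with $j$ not regular;

(d) $\hat G(A_i)$ and $\hat H(A_i)$ are within $\epsilon$ of their means, for $i=0,1$.

By the Paley–Zygmund inequality, (a) has probability at least $1/812$. By the second factorial moment, (b) fails with probability at most $\mu^2/\{k(k+1)\}\le10^{-4}$.

The expected number of cases is at least $M/8$ in $W_j$ and at most $Mp^{1/2}$ in $R_j$. Given that a control falls in $R_j\cup W_j$, the index $j$ thus fails to be regular with probability at most $\mu/J+32/M+M^{-1/4}$. By Markov's inequality, (c) fails with probability at most $CM^{-1/4}$.

Finally, (d) fails with probability at most $1/(n_0\epsilon^2)$. All four events therefore hold with probability at least $10^{-3}$. Assume that they do. It suffices to derive a contradiction from

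$$|\tilde G(A_i)-G(A_i)|\le\epsilon,\qquad i=0,1.\tag{A.11}$$

Put $\Gamma=n_0(\tilde G-\hat G)$, and let

$$x_j=\Gamma(R_j)+2\Gamma(W_j),\qquad F=\Gamma(A_1)+\sigma\sum_j\Gamma(R_j).$$

The score equation gives $\sum_jx_j\phi(j)=\eta F\mathbf e$. Equivalently, for every polynomial $f$ of degree at most $2k$, the sum $\sum_jx_jf(j)$ equals $\eta F$ times the coefficient of $t^{2k}$ in $f$.

Let $O$ be the set of occupied indices, so that $|O|\le k$. As in the proof that cyclic polytopes are neighbourly (Gale 1963), take

$$f(t)=t^{2(k-|O|)}\prod_{j\in O}(t-j)^2.$$

For $j\notin O$ we have $x_j\ge0$ and $f(j)\ge1$. It follows that

$$0\le\sum_{j\notin O}x_j\le\eta F\le\eta n_0(1+\sigma).$$

The Lagrange polynomials of $O$ then give $|x_j|\le J^k\eta F$ for $j\in O$. We can therefore choose a non-random $\eta$ so small that $\sum_j|x_j|\le\min(1,\mu/64)$.

Since $F\ge0$ and $\Gamma(A_1)\le2n_0\epsilon$, event (a) gives

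$$n_0\sum_j\tilde G(R_j)\ge\mu/4-2n_0\epsilon/\sigma=\mu/8.$$

By (c) and the bound on the $x_j$, the indices that are not regular contribute at most $3\mu/64$ to this sum. Hence some regular $j$ has

$$n_0\tilde G(R_j)\ge\frac{\mu}{16k}\ge\frac1{1616}.\tag{A.12}$$

Write $\Omega(A)$ for the fitted odds $\tilde q/(1-\tilde q)$ on a site $A$. By (2.2), (d), (A.11) and $n_1\ge n_0$, we have $|\tilde H(A_i)-H(A_i)|\le3\epsilon$. Also $\Omega(A_i)=n_0\tilde G(A_i)/\{n_1\tilde H(A_i)\}$. For small $c_0$, it follows that

$$0<\Omega(A_0)\le2n_0/n_1,\qquad \Omega(A_1)/\Omega(A_0)\le e^{C\epsilon},\qquad e^{2C\epsilon\sigma}\le M^{1/4}.$$

Regularity and $x_j\le1$ give $n_0\tilde G(W_j)\le3/2$, and hence $\Omega(W_j)\le48/M$.

Logits are affine in $r$, and $2r(R_j)-r(W_j)=2\sigma r(A_1)$. Passing to the limit along a maximizing sequence, we obtain

$$\Omega(R_j)^2=\Omega(W_j)\Omega(A_0)\{\Omega(A_1)/\Omega(A_0)\}^{2\sigma}\le96(n_0/n_1)M^{-3/4}.$$

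The site $R_j$ contains at most $1+M^{5/4}p^{1/2}$ observations, and $(n_0p/n_1)^{1/2}=1/(10M)$. Thus

$$n_0\tilde G(R_j)\le10M^{-3/8}+M^{-1/8}.$$

This contradicts (A.12) when $M_0$ is large. □

**Proof of Theorem 4.2.** Put $\sigma_0=s_0=1$ and, for $k\ge1$,

$$\sigma_k=24k^2\sigma_{k-1},\qquad J_k=\lceil e^{k\sigma_k}\rceil,\qquad s_k=3\sigma_k4^{J_k}s_{k-1}.$$

Use the following sites, with $A_0$ leftmost, $k\ge1$ and $1\le j\le J_k$.

| Site | Value of $r$ | $G$-mass |
|---|---|---|
| $A_0$ | $(0,0,0)$ | $1-2\kappa$ |
| $A_1$ | $(1,0,0)$ | $\kappa$ |
| $B_{kj}$ | $(\sigma_k,\ s_k4^j,\ s_k4^{-j})$ | $\kappa/\{k(k+1)J_k\}$ |

Say that $B_{kj}$ has level $k$, and that $A_0$ and $A_1$ have level zero. It suffices to show that $\tilde G(A_0)\to0$ in probability.

A control has level at least $l\ge1$ with probability $\kappa/l$. The probability that two controls share a level of at least $l$ is at most $Cn_0^2l^{-3}$. With probability tending to one, therefore, the highest level $k$ among the controls satisfies $n_0^{3/4}\le k\le n_0^2$, it is attained by just one control, and that control lies in a site $B_{kj}$ with $1<j<J_k$.

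Choose $N(n_0)$ so that the following holds with probability at least $1-1/n_0$ whenever $n_1\ge N(n_0)$. Every site $A$ of level at most $n_0^2$ contains at least $2n_0$ observations, and their number lies between $n_1G(A)/2$ and $2n_1G(A)$. On these sites $\tilde q\le1/2$, so that $\tilde q\le\Omega\le2\tilde q$. We work on the intersection of these events.

Consider the function

$$f=s_k^{-1}(4^{-j}r_2+4^jr_3)-3r_1/\sigma_k.$$

It equals $-1$ on $B_{kj}$ and exceeds $1$ on the other sites of level $k$. By the definitions of $\sigma_l$ and $s_l$, it is non-negative on all higher levels. On all lower levels, $|f|\le1/(8k^2)\le1/(4n_0)$.

By (2.1), $n_0\int f\,\mathrm d\tilde G=n_0\int f\,\mathrm d\hat G\le-3/4$. Hence

$$n_0\tilde G(B_{kj})\ge\tfrac12+n_0\sum_{i\ne j}\tilde G(B_{ki}).\tag{A.13}$$

Together with the bounds on the counts, this gives

$$\Omega(B_{k,j\pm1})\le8\Omega(B_{kj}),\qquad\Omega(B_{kj})\ge n_0J_k/(4n_1).$$

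Also $\Omega(A_0)\le8n_0/n_1$.

Every affine function $u$ of $r$ satisfies

$$17u(B_{kj})=4u(B_{k,j-1})+4u(B_{k,j+1})+9\big[u(A_0)+\sigma_k\{u(A_1)-u(A_0)\}\big].\tag{A.14}$$

Apply this to the logits along a maximizing sequence. It shows that

$$\liminf\{u(A_1)-u(A_0)\}\ge\sigma_k^{-1}\log(J_k/256)\ge k-1.$$

Thus $\Omega(A_0)\le e^{1-k}\Omega(A_1)$. The bounds on the counts now give $\tilde G(A_0)\le8\kappa^{-1}e^{1-k}\to0$. □

**Proof of Theorem 5.1.** (i) By reparametrization, assume that $\theta_0=0$ and $\nu=Q_0$. Since $L_1$ distances are at most two, it suffices to treat $x\le n_0^{1/2}$.

Suppose that $\hat\theta$ exists and $\|Q_{\hat\theta}-Q_0\|_1>xn_0^{-1/2}$. Along the segment from $0$ to $\hat\theta$, the log-likelihood is strictly concave and is largest at $\hat\theta$. For $\theta=\lambda\hat\theta$ with $\lambda<1$ close to one, we therefore have

$$\|Q_\theta-Q_0\|_1>xn_0^{-1/2},\qquad \sum_jr(X_j)\theta>n_0\int r\theta\,\mathrm dQ_\theta,$$

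and the integral converges absolutely.

Add $n_1$ independent cases from $Q_0$, so that the model holds with $\beta=0$. Put $u_i=a+r(T_i)\theta$, where $a$ is chosen to satisfy the first condition in (A.1). Then $q_i(u)=n_0e^{u_i}/(n_1+n_0e^{u_i})$.

Given the controls, let $n_1\to\infty$. Almost surely, $\max_ie^{r(T_i)\theta}/n_1\to0$, and the strong law gives

$$e^{-a}\to\int e^{r\theta}\,\mathrm dQ_0,\qquad n_0^{-1}\sum_iq_i(u)r(T_i)\theta\to\int r\theta\,\mathrm dQ_\theta,$$

$$n_0^{-1}\sum_i|q_i(u)-q_i|\to\|Q_\theta-Q_0\|_1.$$

For all large $n_1$, the vector $u$ thus satisfies (A.1) and violates the conclusion of Lemma A.3. Fatou's lemma proves (i).

(ii) Take $\nu=G$ and $r$ from the proof of Theorem 4.2, with $\theta_0=0$. With probability tending to one, the sample contains four affinely independent values of $r$. Their sample mean is then interior to the convex support, so $\hat\theta$ exists (Barndorff-Nielsen 1978, Chapter 9).

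Define $k$, $j$ and $f$ as before. Since $f$ is bounded below, tilting $Q_{\hat\theta}$ by $e^{-sf}$ with $s>0$ stays within the family. Maximality gives $\int f\,\mathrm dQ_{\hat\theta}\le\int f\,\mathrm d\hat G$. Hence (A.13) holds with $Q_{\hat\theta}$ in place of $\tilde G$.

For $u=\log(\mathrm dQ_{\hat\theta}/\mathrm dG)$, it follows that

$$u(B_{k,j\pm1})\le u(B_{kj}),\qquad u(B_{kj})\ge\log(J_k/2).$$

Also $u(A_0)\le\log2$. By (A.14), $u(A_1)-u(A_0)\ge k-1$. Therefore $Q_{\hat\theta}(A_0)\le\kappa^{-1}e^{1-k}\to0$ in probability, which proves (ii). □

## References

Bahadur, R.R. (1958) Examples of inconsistency of maximum likelihood estimates. *Sankhyā*, **20**, 207–210.

Barndorff-Nielsen, O. (1978) *Information and Exponential Families in Statistical Theory*. Chichester: Wiley.

Birgé, L. and Massart, P. (1993) Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, **97**, 113–150.

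Chardon, H., Lerasle, M. and Mourtada, J. (2024) Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026) Beyond modern asymptotics for log-likelihood ratios in logistic regression. Preprint. (Cited from memory; no proof above depends on it.)

Chen, J. and Liu, Y. (2013) Quantile and quantile-function estimations under density ratio model. *Ann. Statist.*, **41**, 1669–1692.

Cheng, K.F. and Chu, C.K. (2004) Semiparametric density estimation under a two-sample density ratio model. *Bernoulli*, **10**, 583–604.

Devroye, L. (1983) The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.*, **11**, 896–904.

Devroye, L. and Lugosi, G. (2001) *Combinatorial Methods in Density Estimation*. New York: Springer.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956) Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, **27**, 642–669.

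Efron, B. and Tibshirani, R. (1996) Using specially designed exponential families for density estimation. *Ann. Statist.*, **24**, 2431–2461.

Fokianos, K. (2004) Merging information for semiparametric density estimation. *J. Roy. Statist. Soc. Ser. B*, **66**, 941–958.

Gale, D. (1963) Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.*, **7**, 225–232.

Massart, P. (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, **18**, 1269–1283.

Neyman, J. and Scott, E.L. (1948) Consistent estimates based on partially consistent observations. *Econometrica*, **16**, 1–32.

Ostrovskii, D.M. and Bach, F. (2021) Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Statist.*, **15**, 326–391.

Prentice, R.L. and Pyke, R. (1979) Logistic disease incidence models and case–control studies. *Biometrika*, **66**, 403–411.

Qin, J. (1998) Inferences for case–control and semiparametric two-sample density ratio models. *Biometrika*, **85**, 619–630.

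Qin, J. and Zhang, B. (1997) A goodness-of-fit test for logistic regression models based on case–control data. *Biometrika*, **84**, 609–618.

Shtarkov, Yu.M. (1987) Universal sequential coding of single messages. *Problems Inform. Transmission*, **23**, 175–186.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Yatracos, Y.G. (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, **13**, 768–774.

Zhang, A.G. and Chen, J. (2023) Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.

Zhang, B. (2000) M-estimation under a two-sample semiparametric model. *Scand. J. Statist.*, **27**, 263–280.
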